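# Fully Dynamic $O(\sqrt{\log N})$-Approximate Hierarchical Clustering in $N^\varepsilon$ Worst-Case Time per Unit of Edge Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

On a static similarity graph, Dasgupta's cost can be approximated within $O(\sqrt{\log n})$. The existing method that keeps this ratio under insertions and deletions may rebuild the whole hierarchy after one small update. We show that an arbitrarily small polynomial update time suffices when edge weights are not too large.

Suppose that all edge weights are at least $1$, and let $N$ bound the number of vertices plus the total edge weight. For every fixed $\varepsilon>0$, we maintain an explicit $O(\sqrt{\log N})$-approximate hierarchy, where the hidden constant depends on $\varepsilon$. Inserting or deleting a vertex with incident weight $\omega$ takes $O((1+\omega)N^\varepsilon)$ time and changes $(1+\omega)\log^{O(1)}N$ clusters, both in the worst case. For unweighted graphs this is $O(n^\varepsilon)$ time per edge. The guarantee holds with high probability over polynomially many updates chosen by an adaptive adversary. It needs no sparsity or regularity assumption.

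The result follows from a deterministic reduction to static balanced cut that loses a constant factor depending on $\varepsilon$. The hierarchy has depth $O(\log^2N)$ but need not be balanced.

## 1 Introduction

A hierarchical clustering of a similarity graph is a binary tree on its vertices. Dasgupta (2016) proposed charging each edge its weight times the size of the smallest cluster that contains it. Recursive balanced cutting turns a $\rho$-approximation for balanced cut into an $O(\rho)$-approximation for this cost (Charikar & Chatziafratis, 2017). The algorithm of Arora et al. (2009) gives $\rho=O(\sqrt{\log n})$, and Sherman (2009) obtains this ratio with $n^\varepsilon$ maximum flow computations.

When data points arrive and leave, we would like to keep the same ratio while doing little work per change. Tree grafting (Monath et al., 2019) and dynamic average linkage (Yu et al., 2025) maintain hierarchies under changes, but do not give such a guarantee. Cut sparsifiers preserve Dasgupta's cost (Agarwal et al., 2022) and can be maintained quickly (Abraham et al., 2016). However, recomputing a hierarchy from a sparsifier takes $\Omega(n)$ time.

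The closest work, and our starting point, is Anonymous (2026). It maintains an explicit $O(\rho)$-approximate hierarchy by rebuilding the highest subtree whose split can no longer be certified. Its amortized bound requires sparsity and a regularity condition on the rebuilt subtrees. Its Proposition E.7 shows that, without this condition, graphs with two edges can force $\Omega(n)$ work at every insertion. This leaves open whether the static ratio is compatible with a small update time on all inputs, even unweighted ones.

General dynamic cut structures do not answer the question, because their own error multiplies the ratio. Expander hierarchies have error and update time $n^{o(1)}$ (Goranci et al., 2021; van den Brand et al., 2024). Dynamic $j$-trees have error $(\log n)^{O(1/\varepsilon)}$ with amortized update time $n^\varepsilon$ against an oblivious adversary (Goranci et al., 2026). The last two works allow polynomially large weights at no extra cost, which we do not. Near-exact dynamic cut structures are known for planar graphs (Filtser et al., 2026).

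### 1.1 Our Contributions

We answer the question for graphs whose weights are at least $1$, with time proportional to the weight being updated. Here $N$ bounds the number of vertices plus the total weight.

- Theorem 3.8 gives a deterministic reduction. Take a static $\rho$-approximation for balanced cut, possibly bicriteria, that spends time $\tau$ per vertex and edge. For fixed $\varepsilon$, we maintain an $O(\rho)$-approximate hierarchy in worst-case time $O(\rho\tau N^\varepsilon)$ per unit of updated weight. Each such unit changes $O(\rho\log^6N)$ clusters.
- Corollary 3.9 applies the reduction to Sherman's randomized algorithm. It gives ratio $O(\sqrt{\log N})$ with high probability and time $O(N^\varepsilon)$ per unit of weight. A dynamic algorithm can build a graph edge by edge, so a better ratio would also be a better static ratio.

We never rebuild a subtree. For each scale $2^i$ we keep a set of edges whose removal leaves components with fewer than $2^{i+1}$ vertices. A set with about $q$ edges stays near-optimal for about $q/\log N$ updates, so we must recompute it in time about $qN^\varepsilon$. This can be far less than the size of the graph. We therefore find each balanced cut in time proportional to its weight, by running the static algorithm on a small contraction of the graph.

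The contraction may lose only a constant factor. Constant-quality vertex cut sparsifiers of size cubic in the terminal capacity are known (Chuzhoy, 2012; Kratsch & Wahlström, 2012). We need nearly linear size, fast construction and updates, and we obtain these in Appendices A and B.

Several ingredients come from earlier work. Recomputing at a rate set by the solution size follows Gupta & Peng (2013). Representing balance by a few sample vertices follows Feige & Mahdian (2006). Enumerating terminal bipartitions is due to Hagerup et al. (1998). Trimming is due to Saranurak & Wang (2019), and boundary-linked decompositions to Goranci et al. (2021). Layered sparsifiers with batched updates follow Nanongkai et al. (2017) and Jin & Sun (2021).

## 2 Preliminaries

**Updates.** The graph starts empty, and $N$ is known in advance. Rounding the weights down to integers loses a factor of at most $2$, so we treat an edge of weight $w$ as $w$ parallel unit edges. An *elementary update* inserts or deletes a unit edge or an isolated vertex. A vertex update with incident weight $\omega$ consists of at most $1+\omega$ elementary updates. We write $G_t$ for the graph after $t$ elementary updates, and set $h=\lceil\log_2N\rceil$.

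**Cost.** A hierarchy $T$ is a full binary tree whose leaves are the vertices. Its clusters are the leaf sets of its subtrees. If $r_T(e)$ is the size of the smallest cluster containing both ends of $e$, then
$$\mathrm{cost}_G(T)=\sum_e r_T(e),\qquad \mathrm{OPT}(G)=\min_T\mathrm{cost}_G(T).$$

**Cuts.** For a graph $X$ on $V$, let $\delta_X(S)$ be the weight of the edges with exactly one end in $S$. We drop the subscript when it is clear. Note that $\delta(S\triangle S')\le\delta(S)+\delta(S')$. A cut is $\beta$-balanced if each side has at least $\beta|V|$ vertices, and $\mathrm{BC}^\beta(X)$ is the least weight of such a cut. A *measure* is a nonnegative vertex weighting. A measure $\pi$ is *$M$-linked* in $X$ if
$$\min\{\pi(S),\pi(V\setminus S)\}\le M\delta_X(S)\quad\text{for all }S\subseteq V.$$

**Oracle.** Fix a constant $\beta\in(0,1/4]$. A *$(\rho,\beta,\tau)$-oracle* takes a weighted graph $X$ of size $m$, where size counts vertices plus edges. In time $\tau m$ it returns a $\beta$-balanced cut of weight at most $\rho\,\mathrm{BC}^{1/4}(X)$. We require this for sizes and integer weights up to $N^3$, with $1\le\rho\le N$ and $\tau\ge1$.

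**Tools.** All graphs below have size $N^{O(1)}$. All numbers in a subproblem have magnitude and common denominator $N^{O(1)}$. Hidden constants may depend on fixed parameters, and $N$ is large in terms of them. We use four deterministic results.

- **(T1)** Maximum flow and minimum-cost flow take time $mN^{o(1)}$ (van den Brand et al., 2023).
- **(T2)** For fixed $\gamma>0$ there is an integer $\kappa=\log^{O(1)}N$ with the following property. Given a measure $\pi$, in time $O(mN^\gamma)$ we can partition $V$ by cutting weight at most $\kappa\pi(V)$, so that $\pi$ is $1$-linked in the subgraph induced by each part. This is Corollary 2.5 of Li & Saranurak (2021), after scaling the demands.
- **(T3)** Given a set $K$ of $k\ge2$ terminals, the minimum of $\delta(S)/\min\{|K\cap S|,|K\setminus S|\}$ can be approximated within $O(\log k)$ in time $k^{O(1)}mN^{o(1)}$. This is the algorithm of Leighton & Rao (1999), with the concurrent flow problem solved by the method of Leighton et al. (1995) and (T1).
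- **(T4)** A minimum spanning forest can be maintained in worst-case time $N^{o(1)}$ per edge update, after $N^{1+o(1)}$ initialization (Chuzhoy et al., 2020, Theorem 1.5).

## 3 Maintaining the Hierarchy

We first state the contraction property that the algorithm needs.

**Definition 3.1.** A partition $\mathcal P$ of $V(X)$ is an *$\alpha$-coarsening* of $(X,\pi)$ if, for every $S\subseteq V(X)$, some union $S'$ of classes of $\mathcal P$ satisfies
$$\delta(S')+\pi(S\triangle S')\le\alpha\,\delta(S).$$
The *quotient* $X/\mathcal P$ contracts each class and discards loops.

Every cut of the quotient is a cut of $X$ with the same weight. We identify a multiset of vertices with its counting measure.

**Theorem 3.2.** *For fixed $\eta\in(0,1]$ there are a constant $\alpha=2^{O(1/\eta^3)}$ and a deterministic data structure for unit-weight multigraphs $G$ of size at most $N$, with worst-case update time $O(N^\eta)$, that answers the following query. Given a multiset $Z$ of $k\le N^3$ vertices, in time $O(kN^\eta)$ it returns the edges of $G/\mathcal P$ and the classes of the elements of $Z$. Here $\mathcal P$ is an $\alpha$-coarsening of $(G,Z)$, and $G/\mathcal P$ has at most $kN^\eta$ edges.*

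Appendices A and B prove this theorem. A *working copy* of a graph consists of this data structure and a spanning forest maintained by (T4). We store the Euler tours of the forest in balanced search trees (Henzinger & King, 1999) and keep the components sorted by size.

### 3.1 Balanced Cuts in Time Proportional to Their Weight

**Lemma 3.3.** *Let $X$ be a component of a working copy with at least two vertices, and let $b=\mathrm{BC}^{1/3}(X)$. In time $O(b\rho\tau N^\eta\log N)$ we can list the edges of a $(\beta/2)$-balanced cut of $X$ with weight at most $2\alpha\rho b$.*

*Proof.* Order the $n_X$ vertices of $X$ along the Euler tour, using one fixed occurrence of each. Try $\lambda=1,2,4,\dots$. For each value put $k=\lceil100\alpha\rho\lambda/\beta\rceil$, and let $Z$ consist of the vertices at positions $\lceil jn_X/k\rceil$ for $1\le j\le k$.

The tour crosses a cut of weight $c$ at most $2c$ times, so each side is a union of at most $c+1$ intervals. An interval $I$ contains $k|I|/n_X$ elements of $Z$, up to an error below $1$. Hence every $S\subseteq V(X)$ with $\delta(S)\le\alpha\rho\lambda$ satisfies
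$$\left|\frac{Z(S)}k-\frac{|S|}{n_X}\right|\le\frac{\alpha\rho\lambda+1}{k}\le\frac\beta{50}.\tag{1}$$

Query $Z$. Keep the returned edges that lie in $X$, and the classes that meet these edges or $Z$. Suppose there are $n'$ such classes. For each element of $Z$, attach $\lceil100n'/(\beta k)\rceil$ new leaves to its class by edges of weight $\lfloor\alpha\rho\lambda\rfloor+1$. The resulting graph has size $O(kN^\eta)$. If a cut avoids the leaf edges, then each side's share of the vertices differs from its share of $Z$ by at most $\beta/100$.

Run the oracle on this graph, and accept if the returned weight is at most $\alpha\rho\lambda$. An accepted cut avoids the leaf edges, so it is a cut of $X$. By (1), its balance is at least $\beta-\beta/100-\beta/50\ge\beta/2$.

Now suppose $\lambda\ge b$, and let $S$ be an optimal $1/3$-balanced cut of $X$. The coarsening gives $S'$ with $\delta(S')\le\alpha b$ and $Z(S\triangle S')/k\le\beta/100$. In the oracle's input, $S'$ has balance at least $1/3-\beta/25\ge1/4$. So the oracle returns weight at most $\alpha\rho b$, and we accept.

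Since $b\ge1$, we stop with $\lambda<2b$. The running times form a geometric sum. ∎

### 3.2 From Separators to Global Cost

Let $p_j(G)$ be the least number of edges whose removal leaves components with at most $2^j$ vertices. For $0\le i<h$, put
$$q_i(G)=\sum_{j=i}^{h-1}p_j(G).$$
An elementary update changes each $p_j$ by at most $1$, and therefore changes $q_i$ by at most $h$. An *$i$-separator* is an edge set whose removal leaves components with fewer than $2^{i+1}$ vertices.

**Lemma 3.4.** *Given a working copy of $G$, we can compute an $i$-separator with at most $(4\alpha\rho/\beta)\,q_i$ edges in time $O((1+q_i)\rho\tau N^\eta\log N)$.*

*Proof.* While some component $X$ has $n_X\ge2^{i+1}$ vertices, delete the edges given by Lemma 3.3. At the end, output the deleted edges and reinsert them. It suffices to show that $\sum_X\mathrm{BC}^{1/3}(X)\le(2/\beta)q_i$.

Give $X$ the rank $j\ge i$ for which $2^{j+1}\le n_X<2^{j+2}$. An optimal edge set for $p_j$ divides $X$ into blocks of size at most $n_X/2$. Some union of blocks has size in $[n_X/3,2n_X/3]$. Indeed, take one block of size at least $n_X/3$ if there is one, and otherwise add blocks until that size is reached. Thus $\mathrm{BC}^{1/3}(X)$ is at most the number of edges of this optimal set that lie inside $X$.

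Each cut shrinks component sizes by a factor of at least $1-\beta/2$. So an edge lies inside at most $2/\beta$ processed components of rank $j$. These components contribute at most $(2/\beta)p_j$ in total. ∎

A hierarchy *respects* the edge sets $F_0,\dots,F_{h-1}$ if, for every $0\le i\le h$, each component of $G-\bigcup_{j\ge i}F_j$ is a cluster. The next lemma adapts the scale-by-scale lower bound of Charikar & Chatziafratis (2017).

**Lemma 3.5.** *Suppose that each $F_i$ is an $i$-separator with $|F_i|\le c\,q_i$, and that $T$ respects these sets. Then*
$$\mathrm{cost}_G(T)\le\sum_i2^{i+2}|F_i|\le16c\,\mathrm{OPT}(G).$$

*Proof.* Every edge lies in $F_0$. If $i$ is the largest index with $e\in F_i$, then $e$ lies inside a component of $G-\bigcup_{j>i}F_j$. That component has fewer than $2^{i+2}$ vertices, which proves the first inequality.

Let $T^\star$ be optimal. The edges with $r_{T^\star}(e)>2^j$ form a feasible set for $p_j$. Since $\sum_{j:2^j<r}2^j<2r$, we get $\sum_j2^jp_j\le2\,\mathrm{OPT}(G)$. Finally, $\sum_i2^{i+2}q_i\le8\sum_j2^jp_j$. ∎

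### 3.3 Updates and Background Repair

Each level $i$ has its own working copy and runs a sequence of phases. Phase $p$ starts at update $t_p$ and works on the snapshot $G_{t_p}$. Edges carry stamps, separately for each level, and $F_i$ is the set of present edges with at least one stamp. An edge inserted at a time in $(t_p,t_{p+1}]$ receives stamp $p$ immediately.

**Algorithm 1** Phase $p$ at level $i$

1. Replay the logged updates until the working copy equals $G_{t_p}$.
2. Compute an $i$-separator $F$ by Lemma 3.4.
3. Give stamp $p$ to each edge of $F$ that is still present.
4. Erase all stamps $p-1$.

A *unit* of work is either $\rho\tau N^\eta\log N$ machine steps in Lines 1–2, or $\lceil\rho\rceil$ stamp operations in Lines 3–4. Each elementary update advances the current phase by $Ch$ units, for a large constant $C$. When a phase ends, the next one starts at the following update.

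**Lemma 3.6.** *After every elementary update $t$, the set $F_i$ is an $i$-separator of $G_t$, and $|F_i|=O(\alpha\rho/\beta)\,q_i(G_t)$ with an absolute hidden constant.*

*Proof.* Once Line 3 is complete, the edges stamped $p$ include the surviving edges of $F$ and all edges inserted since $t_p$. They therefore form an $i$-separator. Until then, the same holds for the edges stamped $p-1$ or $p$.

Put $Q_p=q_i(G_{t_p})$ and $\ell_p=t_{p+1}-t_p$. We show by induction that
$$\ell_p\le\max\{1,\ Q_p/(4h)\}.\tag{2}$$
The bound for $p-1$ gives $|Q_p-Q_{p-1}|\le\max\{h,Q_{p-1}/4\}$, and hence $Q_{p-1}\le2Q_p+h$. By Lemma 3.4, phase $p$ needs at most $C_0(Q_p+h)$ units, where $C_0$ does not depend on $C$. Take $C\ge9C_0$. If $Q_p\le8h$, the phase ends within one update. Otherwise it ends within $1+Q_p/(8h)\le Q_p/(4h)$ updates. This proves (2).

Let $t_p\le t<t_{p+1}$. If $\ell_p=1$, then $F_i$ is the separator just computed for $G_t$, and Lemma 3.4 applies. Otherwise $Q_p\ge8h$, and (2) gives $q_i(G_t)\ge3Q_p/4$. In this case
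$$|F_i|\le(4\alpha\rho/\beta)(Q_{p-1}+Q_p)+\ell_{p-1}+\ell_p=O(\alpha\rho/\beta)\,Q_p.\qquad∎$$

One edge of $F_i$ can join or separate two very large components. The tree must therefore move many vertices by changing few pointers.

**Lemma 3.7.** *We can deterministically maintain a hierarchy of depth $O(\log^2N)$ that respects $F_0,\dots,F_{h-1}$. An elementary update, or a change of one edge in one $F_i$, takes worst-case time $N^{o(1)}$ and changes $O(\log^4N)$ clusters.*

The proof is in Appendix C.

### 3.4 Approximation and Update Complexity

**Theorem 3.8.** *Fix $\varepsilon\in(0,1]$, and suppose a $(\rho,\beta,\tau)$-oracle is given. Consider an initially empty graph whose edge weights are at least $1$ and whose number of vertices plus total weight never exceeds $N$. After $O(N^{1+\varepsilon})$ initialization, an algorithm that is deterministic apart from the oracle maintains an explicit hierarchy $T$ with the following properties.*

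1. *After every update, $\mathrm{cost}_G(T)\le2^{O(1/\varepsilon^3)}(\rho/\beta)\,\mathrm{OPT}(G)$.*
2. *Inserting or deleting an edge of weight $\omega$, or a vertex of incident weight $\omega$, takes worst-case time $O((1+\omega)\rho\tau N^\varepsilon)$ and changes $O((1+\omega)\rho\log^6N)$ clusters.*
3. *The depth of $T$ is $O(\log^2N)$. Its root is available in $O(1)$ time, as is a number between $\mathrm{cost}_G(T)$ and the bound in item 1.*

*Proof.* Set $\eta=\varepsilon/2$, run Algorithm 1 at every level, and maintain $T$ by Lemma 3.7. Lemmas 3.5 and 3.6 give item 1. The number in item 3 is $\sum_i2^{i+2}|F_i|$, doubled if the weights were rounded.

An elementary update performs $O(h^2)$ units of work over all levels. It therefore makes $O(\rho h^2)$ changes to the sets $F_i$. Lemma 3.7 now gives item 2. ∎

**Corollary 3.9.** *For fixed $\varepsilon>0$ and graphs as in Theorem 3.8, an $O(\sqrt{\log N})$-approximate hierarchy can be maintained in worst-case time $O((1+\omega)N^\varepsilon)$ per update of weight $\omega$. The guarantee holds with high probability over $N^{O(1)}$ updates, even against an adaptive adversary. For unweighted simple graphs on at most $n$ vertices, the ratio is $O(\sqrt{\log n})$ and the time is $O(n^\varepsilon)$ per inserted or deleted edge or isolated vertex.*

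*Proof.* Sherman (2009, Theorem 1.1) gives a bicriteria $O(\sqrt{\log n/\varepsilon'})$-approximation for balanced cut, with constant balance, using $n^{\varepsilon'}\log^{O(1)}n$ maximum flows. By (T1), this is an oracle with $\tau=N^{3\varepsilon'+o(1)}$. Taking the best of $O(\log N)$ independent runs, each with a time limit, makes a call succeed with high probability on any input. All other steps are deterministic, so a union bound covers adaptive update sequences. Apply Theorem 3.8 with $\varepsilon/2$ and $\varepsilon'=\varepsilon/8$. For simple unweighted graphs take $N=n^2$ and halve $\varepsilon$. ∎

## 4 Conclusion

For unweighted graphs, the static approximation ratio for Dasgupta's cost can be kept, up to a constant depending on $\varepsilon$, with $N^\varepsilon$ worst-case update time. For weights at least $1$, the same holds per unit of updated weight. Any future improvement for static balanced cut transfers through the reduction.

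The constants are large, and we make no practical claim. Unlike Anonymous (2026), we do not keep every split balanced or report the exact cost. We also do not obtain polylogarithmic update time, or an update time independent of the weights.

## A Static Coarsening

### A.1 Subinstances and Gluing

An *instance* is a weighted graph $X$ on $V$ together with a measure $\pi$. For $A\subseteq V$, let $\delta_A(S)$ be the weight of the edges inside $A$ that $S$ cuts. The *subinstance* on $A$ is $(X[A],\pi_A)$, where $\pi_A(v)$ is $\pi(v)$ plus the weight from $v$ to $V\setminus A$. For $A'\subseteq A$, passing through $A$ gives the same subinstance on $A'$.

The *load* of $A$ is $\|A\|=\pi(A)+\delta(A)$, and the load of a family of disjoint sets is the sum of their loads. The union of such a family has load at most that of the family. The pairwise intersections of two such families have load at most the sum of the two loads.

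For a partition $\mathcal P$ of $A$, define
$$\mathrm{val}(\mathcal P,S)=\min_{S'}\big\{\delta_A(S')+\pi_A((S\cap A)\triangle S')\big\},$$
where $S'$ ranges over unions of classes.

Suppose that $Y$ arises from $X$ by deleting some edges, and let $o$ be the weighted degree in the deleted edges. An edge cut by $S'$ but not by $S$ has an end in $S\triangle S'$. Hence
$$\delta_X(S')+\pi(S\triangle S')\le\delta_Y(S')+(\pi+o)(S\triangle S')+\delta_X(S)-\delta_Y(S).\tag{3}$$
In particular, if the $\mathcal P_i$ partition disjoint sets $A_i$ with union $A$, then
$$\mathrm{val}\Big(\bigcup_i\mathcal P_i,S\Big)\le\sum_i\big(\mathrm{val}(\mathcal P_i,S)-\delta_{A_i}(S)\big)+\delta_A(S).\tag{4}$$

**Theorem A.1.** *For fixed $\gamma>0$, a $7$-coarsening of $(X,\pi)$ with load at most $N^\gamma\pi(V)$ can be computed deterministically in time $O(mN^\gamma)$.*

We can afford to enumerate all bipartitions of $\sqrt{\log N}$ groups of terminals. The overhead of (T2) is too large to produce so few groups directly. We therefore use (T2) to reach polylogarithmically many terminals, and then use (T3). Both stages follow the same iteration scheme.

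### A.2 Iterating a Step

A *step with parameters $(R,D,B,L,\xi)$*, where $B,L\ge1$, receives an instance and a nonempty terminal set $K\subseteq V$. It returns an unfinished set $W$, a partition $\mathcal Q$ of $W$, and a partition $\mathcal P$ of $V\setminus W$ with three properties.

- **(S1)** $\|W\|\le B\pi(V)$, $\|\mathcal Q\|\le L\pi(V)$, and $\|\mathcal P\|\le N^{o(1)}\pi(V)$.
- **(S2)** Apart from at most $|K|/R$ *exceptional* terminals, every terminal in $W$ lies in a class of $\mathcal Q$ with at most $|K|/D$ terminals.
- **(S3)** $\mathrm{val}(\mathcal P,S)\le6\delta_{V\setminus W}(S)+\xi\delta(S)$ for all $S$.

If $\pi(V)=0$, then $W=\emptyset$ and $\mathcal P=\{V\}$ suffice. We assume $\pi(V)>0$ when constructing steps.

**Lemma A.2.** *Suppose a step is available whenever $|K|\le k$. Let $r$ be a constant integer with $R^r\ge D\ge(r+1)^2$, and put*
$$\ell=\lfloor2\log k/\log D\rfloor+1,\qquad\Gamma=(rLB^r)^\ell.$$
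*For $|K|\le k$, we can compute a set $W\subseteq V\setminus K$ and a partition $\mathcal P$ of $V\setminus W$ such that*
$$\|W\|\le\Gamma\pi(V),\qquad\|\mathcal P\|\le\Gamma N^{o(1)}\pi(V),\qquad\mathrm{val}(\mathcal P,S)\le6\delta_{V\setminus W}(S)+r\ell\xi\,\delta(S).$$
*The step is called in at most $r\ell$ rounds, each on disjoint subinstances.*

*Proof.* An *epoch* starts with $W_0=V$ and $K_0=K$. For $i=1,\dots,r$, apply the step to the subinstance on $W_{i-1}$ with terminals $K_{i-1}$. This gives $W_i$, $\mathcal Q_i$, and the set $K_i$ of exceptional terminals. Stop early if $K_i$ is empty.

Split the last unfinished set by the common refinement of the $\mathcal Q_i$. The resulting classes have total load at most $\sum_i\|\mathcal Q_i\|\le rLB^r\pi(V)$. By (S2), each class contains at most $|K|/D$ terminals of each set $K_{i-1}\setminus K_i$. Also $|K_r|\le|K|/R^r\le|K|/D$. So each class has at most $(r+1)|K|/D\le|K|/\sqrt D$ terminals.

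Run a new epoch in every class that contains a terminal. After $\ell$ epochs no class contains one. Let $W$ be the union of the remaining classes, and let $\mathcal P$ be the union of all finished partitions.

Each epoch multiplies the total unfinished load by at most $rLB^r$. This bounds $\|W\|$, and also the total load of the subinstances in each round, by $\Gamma\pi(V)$. The bound on $\|\mathcal P\|$ follows from (S1). The finished sets are disjoint, and each edge belongs to at most $r\ell$ calls. So (S3) and (4) give the bound on $\mathrm{val}$. ∎

### A.3 Polylogarithmically Many Terminals

**Lemma A.3.** *Fix $c,\theta>0$, and let $\log N\le k\le\log^cN$. For $|K|\le k$, the three bounds of Lemma A.2 can be achieved with $\Gamma\le k^\theta$ and $\xi=0$, in time $mN^{o(1)}$.*

*Proof.* Choose an integer $r\ge6/\theta$, and put $D=\lfloor\sqrt{\log N}\rfloor$ and $R=\lceil D^{1/r}\rceil$. We construct a step with $B=2$, $L=O(R\log^2k)$ and $\xi=0$. Since $\log k=O(\log\log N)$, we then have $rLB^r\le D^{2/r}$. Also $\ell\le3\log k/\log D$, so Lemma A.2 gives $\Gamma\le k^{6/r}\le k^\theta$.

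*The step.* Put $s=R\pi(V)/|K|$. Maintain a set $C$, initially $V$, divided into live and dead parts. Initially there is one live part. Let $K^\circ$ be the set of terminals in live parts. Repeat the following.

1. By a minimum cut, find $U\subseteq C$ minimizing $\delta_C(U)+s|U\cap K^\circ|-\pi_C(U)$. Remove $U$ from $C$ and from all parts.
2. If a live part $Y$ has at most $|K|/D$ terminals, record the set $Y$, declare the part dead, and return to 1.
3. Apply (T3) to each live part with at least two terminals. If $s\mathbf 1_K$ is certified to be $1$-linked in all of them, stop. Otherwise split one part along the cut found, and return to 1. This cut has weight $O(s\log k)$ times the smaller of its two terminal counts.

Every split separates terminals, so there are $O(|K|)$ iterations.

The minimum in operation 1 is at most $0$. Hence that operation lowers $\|C\|$ by at least $s|U\cap K^\circ|$. Comparing $U$ with $U\cup A$ shows that afterwards
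$$\pi_C(A)\le\delta_C(A)+s|A\cap K^\circ|\qquad\text{for all }A\subseteq C.\tag{5}$$

*The unfinished set.* At termination put $W=V\setminus C$. Since $\|C\|\le\pi(V)$, we have $\|W\|\le2\pi(V)$. At most $\pi(V)/s=|K|/R$ terminals were removed while live. These are the exceptional terminals. Every other terminal in $W$ lies in a recorded set.

Let $\mathcal Q$ consist of the intersections of the recorded sets with $W$, together with the rest of $W$. Then (S2) holds.

Charge each split to the terminals on the side with fewer terminals. A terminal is charged at most $\log_2k$ times, so the splits cut total weight $O(s|K|\log^2k)$. When $Y$ is recorded, (5) gives
$$\|Y\|=\pi_C(Y)+\delta_C(Y)\le2\delta_C(Y)+s|Y\cap K|.$$
Every edge counted by $\delta_C(Y)$ was cut by a split, and the recorded sets are disjoint. Their total load is therefore $O(s|K|\log^2k)$. It follows that $\|\mathcal Q\|=O(R\log^2k)\,\pi(V)$.

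*The finished set.* At most $D$ parts are still live. For each subfamily $I$ of them, let $K_I$ be its set of terminals. By a minimum cut, compute $S_I\subseteq C$ minimizing
$$c_I(S)=\delta_C(S)+s\,|K^\circ\cap(S\triangle K_I)|.$$
Let $\mathcal P$ be the partition of $C$ generated by the sets $S_I$. Since $c_I(S_I)\le c_I(\emptyset)\le s|K|$, we have
$$\|\mathcal P\|\le(1+2^{D+1}R)\,\pi(V)=N^{o(1)}\pi(V).$$

Given $S\subseteq C$, let $I$ consist of the live parts that have a majority of their terminals in $S$. Linkedness in the disjoint live parts gives $c_I(S_I)\le c_I(S)\le2\delta_C(S)$. By (5),
$$\pi_C(S\triangle S_I)\le c_I(S)+c_I(S_I).$$
Hence $\mathrm{val}(\mathcal P,S)\le c_I(S)+2c_I(S_I)\le6\delta_C(S)$, which is (S3). ∎

### A.4 Arbitrarily Many Terminals

*Proof of Theorem A.1.* Take $\kappa$ from (T2) with exponent $\gamma/2$. For a large constant integer $r$, put
$$R=\kappa h,\qquad D=R^r,\qquad B=\lceil D^{1/r^2}\rceil.$$
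We construct a step for arbitrary $K$, with $L=4R^2B$ and $\xi=6/h$.

Put $s=RB\pi(V)/|K|$ and apply (T2) to the measure $hs\mathbf 1_K$. This cuts weight at most $R^2B\pi(V)$. Call a part *heavy* if it has more than $|K|/D$ terminals. For each heavy part, add a new *hub* vertex of measure zero, joined to each terminal of the part by an edge of weight $s$. Call the resulting graph $X^+$.

There are fewer than $D=\log^{O(1)}N$ hubs. Apply Lemma A.3 to $X^+$ with the hubs as terminals, $k=D$ and $\theta=1/r^2$. It gives $W\subseteq V$ with load at most $B\pi(V)$ in $X^+$, and a partition $\mathcal P^+$ of the remaining vertices. Let $\mathcal P$ be $\mathcal P^+$ with the hubs deleted. Let $\mathcal Q$ consist of the intersections of $W$ with the parts. Then (S1) holds.

A terminal of a heavy part that lies in $W$ contributes $s$ to the load of $W$. So there are at most $B\pi(V)/s=|K|/R$ such terminals, which proves (S2).

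Given $S\subseteq V$, form $S^+$ by placing each hub with the majority of its terminals. By linkedness, $S^+$ cuts hub edges of total weight at most $\delta_X(S)/h$. Hence
$$\mathrm{val}(\mathcal P,S)\le\mathrm{val}(\mathcal P^+,S^+)\le6\delta_{V\setminus W}(S)+6\delta_X(S)/h,$$
which is (S3).

Apply Lemma A.2 with $K=V$, so that the final set $W$ is empty. We have $rLB^r\le D^{5/r}$ and $\ell=O(\log N/\log D)$. Thus $\Gamma=N^{O(1/r)}$ and $r\ell\xi=o(1)$. For large $r$, the result is a $7$-coarsening with load at most $N^\gamma\pi(V)$. There are $O(\log N)$ rounds, each taking time $O(mN^{\gamma/2})$. ∎

## B Dynamic Coarsening

All graphs in this appendix are multigraphs with unit edges. We write $e(A,U)$ for the number of edges between $A$ and $U$.

### B.1 Local Trimming and Pruning

The first lemma is a form of the trimming procedure of Saranurak & Wang (2019). We prove the version that we need.

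**Lemma B.1.** *Let $q=N^{O(1)}$ be a positive integer. Let $z$ and $s$ be measures on $X$ whose values are multiples of $1/q$, with $s\ge\deg/q$. Given adjacency lists and the support of $z$, in time $z(V)q^{O(1)}N^{o(1)}$ we can find a set $U$ such that $\delta(U)+s(U)\le2z(V)$ and*
$$z(A)+e(A,U)\le\delta_{X-U}(A)+s(A)\qquad\text{for all }A\subseteq V\setminus U.$$

*Proof.* Maintain $U$, initially empty, and a flow in $X-U$ with unit edge capacities. A vertex $v$ has supply $z(v)+e(v,U)$ and may absorb up to $s(v)$. Let $x$ be the total supply that is not yet routed. Call $v$ *open* if it absorbs at least $s(v)/2$. Only edges with an open end will carry flow.

In each round, let $X'$ consist of the edges that have an open end at the start of the round. Augment to a maximum flow in $X'$ without decreasing any absorption. Suppose this routes $y$ more units. If $y\ge x/(8q)$, the round ends.

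Otherwise let $A$ be the set reachable from unrouted supply in the residual graph of $X'$. Every vertex of $A$ is saturated, and every edge of $X'$ leaving $A$ is saturated outward. Any other edge leaving $A$ starts at a vertex $v$ that was not open. That vertex absorbed at least $\deg(v)/(2q)$ during this round. So there are at most $2qy\le x/4$ such edges.

Move $A$ into $U$. The flow on the saturated edges now counts as routed supply at their outer ends. The new unrouted supply is at most $x/4$.

In both cases $x$ shrinks by a factor of at least $1-1/(8q)$. Since $x$ is a multiple of $1/q$, it vanishes after $O(q\log N)$ rounds. The final flow proves the displayed inequality.

Consider $s(U)$ plus the total supply outside $U$. This quantity starts at $z(V)$. It grows only when a set is moved, and then by at most the new unrouted supply. It is therefore always at most $z(V)(1+1/4+1/16+\cdots)\le2z(V)$. This bounds $\delta(U)+s(U)$. It also bounds the total degree of $U$ and the open vertices by $O(qz(V))$, so (T1) gives the running time. ∎

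**Lemma B.2.** *Let $M,\alpha\ge1$. Suppose that $\pi$ is $M$-linked in $X$, and that $\mathcal P$ is an $\alpha$-coarsening of $(X,\pi')$ for some $\pi'\ge\pi$. Let $Y$ be a subgraph of $X$, and let $b\ge\deg_X-\deg_Y$ be a measure on $V(Y)$ with*
$$b(A)\le2\delta_Y(A)+\frac{\pi(A)}{2M}\qquad\text{for all }A\subseteq V(Y).\tag{6}$$
*Then $\pi+b$ is $11M$-linked in $Y$, and the restriction of $\mathcal P$ is a $20\alpha$-coarsening of $(Y,\pi'+b)$.*

*Proof.* Let $S\subseteq V(Y)$. Both claims are invariant under complementation, so assume $\pi(S)\le\pi(V(Y)\setminus S)$. Then
$$\pi(S)\le M\delta_X(S)\le M(\delta_Y(S)+b(S))\le3M\delta_Y(S)+\pi(S)/2.$$
Hence $\pi(S)\le6M\delta_Y(S)$, $b(S)\le5\delta_Y(S)$, and $\delta_X(S)\le6\delta_Y(S)$. The first two bounds prove linkedness.

Take $S'$ from the coarsening of $X$, and put $S''=S'\cap V(Y)$. By (6),
$$b(S\triangle S'')\le2\delta_Y(S)+2\delta_X(S')+\pi'(S\triangle S').$$
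Therefore
$$\delta_Y(S'')+(\pi'+b)(S\triangle S'')\le3\alpha\delta_X(S)+2\delta_Y(S)\le20\alpha\delta_Y(S).\qquad∎$$

### B.2 Good Pieces

Fix $\varphi>0$ such that $1/\varphi\le N$ is an integer. A *piece* consists of a graph $Y$, a measure $\pi$ whose values are multiples of $\varphi$, and a partition $\mathcal P$ of $V(Y)$. Let $f(v)$ count the edges of $Y$ at $v$ that join different classes. The piece is *$(M,\alpha)$-good* if the following hold.

- **(G1)** $\pi\ge\varphi\deg_Y$, and $\pi$ is $M$-linked in $Y$.
- **(G2)** $f(A)\le M(\delta_Y(A)+\pi(A))$ for all $A\subseteq V(Y)$.
- **(G3)** $\mathcal P$ is an $\alpha$-coarsening of $(Y,\pi)$.

Condition (G2) ensures that a small update removes few edges of the quotient. With $A=V(Y)$, it also bounds the total of $f$ by $M\pi(V(Y))$.

**Lemma B.3.** *For fixed $\gamma>0$ there is an integer $M_0$ with $N^\gamma\le M_0\le N^{2\gamma}$ and the following property. Let $\pi\ge\varphi\deg_X$ have values that are multiples of $\varphi$. In time $(|V|+\pi(V))(M_0/\varphi)^{O(1)}$ we can partition $V$ into sets $A$ of total load $O(\pi(V))$, and make each $(X[A],\pi_A)$ an $(M_0,140)$-good piece.*

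*Proof.* Put $\mu=16\kappa$, $\nu=32\mu\lceil N^\gamma\rceil$ and $M_0=11\mu\nu$. Apply (T2) to $\pi/\mu$. Then $\pi$ is $\mu$-linked in every part $C$. The degree $z$ in the cut edges satisfies $z(V)\le\pi(V)/8$.

Apply Theorem A.1 to each $(X[C],\pi+z)$, and let $f$ count the edges between its classes. Then $(z+f)(V)\le2N^\gamma\pi(V)$. In each $X[C]$, apply Lemma B.1 with supply $(z+f)/\nu$ and absorption $\pi/(2\mu)$. Call the resulting set $U_C$. Summing the first bound of that lemma gives
$$\sum_C\big(\delta_C(U_C)+\pi(U_C)\big)\le\frac{4\mu}{\nu}(z+f)(V)\le\frac{\pi(V)}4.$$
Thus the sets $U_C$ have total load at most $3\pi(V)/8$. The sets $A=C\setminus U_C$ have total load at most $2\pi(V)$.

On such a set $A$, the measure $b=(z+f)/\nu+e(\cdot,U_C)$ satisfies
$$b(S)\le\delta_A(S)+\pi(S)/(2\mu)\qquad\text{for all }S\subseteq A.$$
Since $f\le\nu b$, this proves (G2). Now apply Lemma B.2 with $M=\mu$ and $\pi'=\pi+z$. The measure $\pi_A=\pi+z+e(\cdot,U_C)$ is at most $\nu(\pi+b)$, which gives (G1). It is also at most $\pi'+b$, which gives (G3).

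Output the sets $A$ and recurse on the subinstances $U_C$. The remaining load decreases geometrically and is a multiple of $\varphi$, so it vanishes after $O(\log N)$ rounds. Any remaining vertices are then isolated and become singleton pieces. ∎

### B.3 Updating One Layer

Let $G$ be a graph whose vertices may carry *marks*, counted by a measure $x$. A *layer* on $G$ is a family of vertex-disjoint pieces whose graphs are subgraphs of $G$ and cover its vertices. An edge that belongs to no piece is *outer*. We require $\pi\ge x+o$, where $o$ is the degree in outer edges.

If all pieces are $(M,\alpha)$-good, then (3) shows that their partitions together form an $\alpha$-coarsening of $(G,x)$. The quotient inherits the marks. Each vertex stores the names of its piece and class. A vertex that has never had an edge or mark is an implicit singleton piece. A class that becomes empty remains as an isolated vertex of the quotient.

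To create a layer on a graph without marks, apply Lemma B.3 with $\pi=\varphi\deg$. The quotient then has $O(M_0\varphi|E(G)|)$ edges.

A *batch* is a collection of edge insertions, edge deletions and new marks.

**Lemma B.4.** *Suppose a layer has no marks and all its pieces are $(M,\alpha)$-good, where $M\ge M_0$ is an integer and $\alpha\ge140$. It can absorb a batch of size $u$ in time $u(M/\varphi)^{O(1)}$. Afterwards all pieces are $(11M,20\alpha)$-good, and the quotient has changed by a batch of size $O(M^3u)$.*

*Proof.* Let $z(v)$ count the items of the batch at $v$, so that $z(V)\le2u$. Inserted edges become outer.

Consider a piece $(X,\pi,\mathcal P)$ that meets the support of $z$. Let $X^\circ$ be $X$ without its deleted edges. Apply Lemma B.1 to $X^\circ$ with supply $z$ and absorption $(\pi+f)/(8M^2)$, obtaining a set $U$.

Put $Y=X^\circ-U$ and $b=z+e(\cdot,U)$, counting edges of $X^\circ$. Then $b\ge\deg_X-\deg_Y$ on $V(Y)$. For $A\subseteq V(Y)$, (G2) gives
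$$f(A)\le M\big(\delta_Y(A)+b(A)+\pi(A)\big).\tag{7}$$
Substituting this into the guarantee of Lemma B.1 yields
$$b(A)\le\delta_Y(A)+\frac{\delta_Y(A)+b(A)}{8M}+\frac{\pi(A)}{4M},$$
which implies (6). By Lemma B.2 and (7), the piece $Y$ with measure $\pi+b$ and the restricted partition is $(11M,20\alpha)$-good. Its vertices keep their class names.

Apply Lemma B.3 to $X^\circ[U]$ with measure $\pi+z+e(\cdot,V(Y))$, and give the new classes fresh names. In both $Y$ and $U$, the added measure covers the new outer edges and marks.

Lemma B.1 gives
$$\pi(U)+f(U)=O(M^2)\,z(V(X)),\qquad\delta_{X^\circ}(U)\le2z(V(X)).$$
So the rebuilt sets have total measure $O(M^2u)$ and total degree $O(M^2u/\varphi)$. This bounds the running time.

Apart from the batch itself, only quotient edges with an end in a rebuilt set change. Before the batch, each $U$ met at most $\pi(U)+f(U)$ quotient edges. Afterwards, Lemma B.3 and (G2) bound their total number by $O(M_0M^2u)$. We delete the old ones and insert the new ones. ∎

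### B.4 Proof of Theorem 3.2

Let $\theta$ be a small constant multiple of $\eta$. Put
$$H=\lceil1/\theta\rceil,\qquad\Lambda=H(2H+1),\qquad\gamma=\theta/(7\Lambda),\qquad\varphi=1/\lceil N^\theta\rceil.$$

*A bounded number of batches.* We keep a chain of layers. The first is on $G$, and each later one is on the quotient of its predecessor. Initially $G$ has no edges and the chain is empty.

To absorb a batch of edge updates, pass it along the chain by Lemma B.4. Then append new layers until the last quotient has no edges. Each new layer reduces the number of edges by a factor of at least $N^{\theta/2}$, so at most $2H+1$ layers are appended.

We allow $H$ such batches, followed by one batch of marks. There are then at most $\Lambda$ layers, and every piece is $(M,\alpha_0)$-good for
$$M=11^{H+1}M_0,\qquad\alpha_0=140\cdot20^{H+1}.$$
Along the chain, a batch grows by a factor of at most $O(M^3)^\Lambda\le N^\theta$. The last quotient had no edges before the batch, so a batch of size $u$ leaves it with at most $uN^\theta$ edges. The batch takes time $u\zeta$, where $\zeta=N^{O(\theta)}$. By logging all changes, we can undo it in the same time.

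*Queries.* Absorb $Z$ as a batch of marks without appending layers. Report the last quotient, and undo the batch.

Coarsenings compose. Suppose that one layer maps $S$ to $S_1$ with factor $\alpha_0$, and the later layers map $S_1$ to $S_2$ with factor $\alpha'\ge1$. Then
$$\delta(S_2)+Z(S\triangle S_2)\le\alpha'\delta(S_1)+Z(S\triangle S_1)\le\alpha'\alpha_0\,\delta(S).$$
The reported partition is therefore an $\alpha$-coarsening with $\alpha=\alpha_0^\Lambda=2^{O(1/\eta^3)}$.

*Worst-case updates.* We use the scheduling method of Nanongkai et al. (2017). Let $a=2\lceil N^\theta\rceil$. For $1\le j\le H$ we describe a scheme that starts from $2^{j-1}$ identical copies of the chain and serves $2a^j$ updates. It spends $O(a\zeta)$ time per update and places at most $j$ further batches on any copy. After each update, one copy is current.

Scheme $1$ undoes its previous batch and absorbs all its updates so far as one batch.

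Scheme $j>1$ divides time into periods of $a^{j-1}$ updates. Two groups of copies serve alternate periods, and the first group starts by running scheme $j-1$. During its idle period, a group does the following.

- In the first half, it undoes its earlier work and absorbs, as one batch, all updates that precede the period. This costs $O(a^j\zeta)$ in total, or $O(a\zeta)$ per update.
- In the second half, it catches up by running scheme $j-1$ at double speed.

The group then continues scheme $j-1$ through the next period. That scheme therefore receives at most $2a^{j-1}$ updates, as allowed.

In scheme $H$, let the large batch be the entire edge set at the start of the period. It has size at most $N\le a^H$, so this scheme can run indefinitely. The worst-case update time is $N^{O(\theta)}$, and a query takes time $kN^{O(\theta)}$. Choosing $\theta/\eta$ small enough proves the theorem. ∎

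## C The Explicit Hierarchy

*Proof of Lemma 3.7.* Let the level of an edge be the largest $i$ for which it lies in $F_i$. By (T4), maintain a minimum spanning forest with levels as weights and a fixed rule for ties. Let $\Phi_i$ consist of the forest edges of level below $i$.

The components of $\Phi_i$ are exactly those of $G-\bigcup_{j\ge i}F_j$. In particular, $\Phi_0$ has singleton components, and $\Phi_h$ has the components of $G$. Inserting an edge, deleting an edge, or changing a level causes $O(1)$ links and cuts in each $\Phi_i$.

Store the Euler tours of each $\Phi_i$ in balanced search trees, with one designated occurrence of every vertex. Represent each component by its smallest vertex, which is maintained as a subtree aggregate.

For each component $C$ of $\Phi_i$ with $i\ge1$, keep a leaf-oriented AVL tree. Its leaves are the representatives of the components of $\Phi_{i-1}$ inside $C$, in the order of the tour of $C$. One further AVL tree holds the components of $\Phi_h$. Replace every leaf by the tree of the component that it represents. The result is a full binary tree of depth $O(\log^2N)$ in which every component of every $\Phi_i$ is a cluster.

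A link or cut in $\Phi_i$ rearranges $O(1)$ segments of tours. We mirror it by $O(1)$ splits and joins of the corresponding AVL trees. The split positions are found by keeping counts of representatives in the Euler tour trees. The link or cut also changes $O(1)$ representatives, which causes $O(1)$ leaf insertions and deletions one level higher. Vertex updates are handled by leaf insertions and deletions as well.

Each AVL operation changes $O(\log N)$ child pointers. Over all levels, this gives $O(\log^2N)$ pointer changes and polylogarithmic time in addition to (T4). A cluster can change only at a node whose child pointer changed, or at one of its ancestors in the old or new tree. Hence $O(\log^4N)$ clusters change. ∎
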